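# Sharp thresholds for the termination of stepwise quantile correlation selection in Gaussian linear models with fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stepwise stage of quantile correlation-based variable selection adds predictors at an entry level $\alpha$ and deletes them at a stay level $\beta\ge\alpha$ until no change is possible. We find sharp conditions on these levels for it to stop. The setting is a Gaussian linear model with $m\to\infty$ redundant candidates, in which the true coefficients, design eigenvalues and partial correlations are not too small. The grid size lies between a large power of the number of candidates and a small power of the sample size. The whole path is shown to be close in total variation to one driven by independent uniform p-values. If $\beta=\alpha$ and $m\alpha\to\lambda$, the probability of looping forever tends to $(1-e^{-\lambda})^2$. If $\beta$ is bounded away from 0 and 1 and $m\alpha\to\infty$, this probability jumps from 0 to 1 at $m\alpha=\frac12\log m$. At fixed levels, with probability tending to one, the procedure never stops and never excludes more than $O(\log m)$ candidates at once. A separate example gives non-termination for every fixed grid size.

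**Keywords:** Quantile correlation; Stepwise selection; Termination; Phase transition; Gaussian coupling.

## 1 Introduction

Marginal screening retains the predictors that drive a response, together with the predictors that are merely correlated with them. A stepwise search is a common way to remove the second group. In linear regression, Efroymson's stepwise algorithm always stops if its deletion threshold does not exceed its addition threshold, because every move lowers a penalized residual sum of squares (Miller, 1996). For index models, Zhong *et al.* (2012) and Jiang and Liu (2014) proved consistency of stepwise searches based on inverse regression, with suitably chosen thresholds.

Tang *et al.* (2022) proposed a model-free stepwise procedure, QCS-S. It judges a candidate by Pearson's statistic on a quantile table of the response against the candidate's regression residual. Their Theorem 3 concerns the chi-square approximation of one such statistic at a time, and motivates the use of chi-square quantiles as thresholds. Their experiments use the entry level $\alpha=0.05$ and the stay level $\beta=\alpha+0.2$. They do not prove that the iteration stops or that it selects the true model. We ask how far their theory can be extended toward these two guarantees.

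The answer depends on the joint law of exponentially many statistics, examined in a data-dependent order. On a fine grid, even highly correlated residuals produce nearly independent statistics. The search then behaves like a deterministic walk on a randomly oriented hypercube.

The closest results on such walks come from random games. Amiet *et al.* (2021) showed that a walk choosing improving moves at random reaches an equilibrium with high probability, if ties have a positive but not too large probability. Heinrich *et al.* (2023) found that best responses made in a fixed cyclic order rarely converge in large random games. Neither covers QCS-S, whose moves are greedy, alternate in direction and have unequal probabilities. We know of no earlier result on the law of its path or on its stopping probability.

We work in a Gaussian linear model with $m$ redundant candidates, under the fine-grid and nondegeneracy conditions (A1)–(A4) below. There we obtain three conclusions as $m\to\infty$.

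- QCS-S is selection consistent if and only if $m\alpha\to0$ and $\beta\to0$.
- Under the rule $\beta=\alpha+0.2$, termination is not monotone in $\alpha$. The limiting probability of an infinite loop is zero for $m\alpha\to0$, positive for $m\alpha$ of order one, zero again for $1\ll m\alpha\le(\frac12-\eta)\log m$, and one for $m\alpha\ge(\frac12+\eta)\log m$, where $\eta>0$ is arbitrary.
- At fixed levels, interrupting the loop does not help, since every visited set contains almost all the redundant candidates.

Section 2 describes the procedure and its limit. Section 3 states the theorems, Section 4 gives the fixed-grid example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodologies

### 2.1 The stepwise procedure

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$. Here $X_1,\dots,X_p$ are the candidates passed to the stepwise stage. Tang *et al.* (2022) choose them from separate subsamples, so we treat them as given.

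For $j\notin\mathcal C$, regress $X_j$ on $X_{\mathcal C}$ by least squares. Put an observation in row $s$ if the rank of its residual lies in $(\lfloor n(s-1)/D\rfloor,\lfloor ns/D\rfloor]$. Assign columns in the same way from the ranks of $Y$. With cell counts $O_{st}$, let

$$\tau_{j|\mathcal C}=\sum_{s,t=1}^D\frac{(O_{st}-n/D^2)^2}{n/D^2},\qquad \pi_{j|\mathcal C}=S(\tau_{j|\mathcal C}),$$

where $S$ is the survival function of $\chi^2_{(D-1)^2}$. We write $\mathcal C+j$ and $\mathcal C-j$ for adding and removing an index. QCS-S starts from $\mathcal C=\{1,\dots,p\}$ and repeats a *round* of two steps.

*Deletion step:* find the $j\in\mathcal C$ with the largest $\pi_{j|\mathcal C-j}$, and remove it if this value exceeds $\beta$.

*Addition step:* find the $j\notin\mathcal C$ with the smallest $\pi_{j|\mathcal C}$, and add it if this value is below $\alpha$.

Ties are broken by index. A set is *stable* if neither step changes it. The procedure *stops* if it reaches a stable set. Otherwise it loops forever.

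**Remark 1.** Residuals are binned at their own sample quantiles, as in the proof of Theorem 3 of Tang *et al.* (2022). The display in their Section 2.3 uses the quantiles of $X_j$ itself, which would not in general give expected counts $n/D^2$ under independence.

### 2.2 The uniform run

Consider the cube whose vertices are the subsets of $\{1,\dots,m\}$. Give each edge $\{A,A+j\}$ an independent uniform label on $(0,1)$, drawn once and for all. Start from the full set and apply the two steps above, using this label as the p-value of $j$ given $A$. We call the resulting sequence of sets the *uniform run*. Its law depends only on $(m,\alpha,\beta)$.

## 3 Theoretical properties

The model, the grid and the levels may depend on $n$. Let $c_0=1/2000$. We use the following conditions.

(A1) $(X_1,\dots,X_p)\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $Y=\mu+\varepsilon$. Here $\mu=\sum_{j\in\mathcal T}\theta_jX_j$, $\mathcal T=\{m+1,\dots,p\}$, and $\varepsilon$ is independent centered normal noise. Each $X_j$ and $Y$ has variance one.

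(A2) $D\to\infty$, $D\le n^{1/40}$ and $p\le D^{c_0}$.

(A3) The smallest eigenvalue of $\Sigma$ and all $|\theta_j|$, $j\in\mathcal T$, are at least $\varrho=D^{-c_0}$. So is the absolute partial correlation of $X_i$ and $X_j$ given $X_{\mathcal T\cup A}$, for all distinct $i,j\le m$ and all $A\subset\{1,\dots,m\}\setminus\{i,j\}$.

(A4) $0\le\alpha\le\beta$ and $1/n\le\beta\le\beta_0$ for a constant $\beta_0<1$.

We call $X_1,\dots,X_m$ redundant. They may be strongly correlated with $Y$, in which case marginal screening retains them. Condition (A2) allows $D\asymp\log n$, as suggested by Tang *et al.* (2022), with $p$ fixed or slowly growing. It also allows $D$ and $p$ to be small powers of $n$. The exponents have not been optimized.

For fixed $p$ and nonzero coefficients, (A3) holds eventually for almost every $\Sigma$. Its requirements on $\Sigma$ also hold for growing $p$ when all correlations equal $1/2$, because the partial correlation given $k$ predictors is then $1/(k+2)\ge1/p$.

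**THEOREM 1.** *Under (A1)–(A4), the total variation distance between the law of the entire sequence of sets visited by QCS-S and the law of the uniform run, with $\mathcal T$ adjoined to each set, tends to zero.*

The limit therefore does not depend on $\Sigma$ or on the coefficients. Let $\Psi$ be the probability that QCS-S loops forever. The next theorem covers equal thresholds.

**THEOREM 2.** *Assume (A1)–(A4), $m\to\infty$ and $m\alpha\to\lambda$. Suppose either that $\lambda<\infty$ and $\beta\to0$, or that $\lambda=\infty$ and $\beta=O(\alpha)$. Then QCS-S stops at $\mathcal T$ with limiting probability $e^{-\lambda}$, it stops with exactly one redundant predictor with limiting probability $e^{-\lambda}(1-e^{-\lambda})$, and*

$$\Psi\to(1-e^{-\lambda})^2 .$$

**COROLLARY 1.** *Under (A1)–(A4) with $m\to\infty$, QCS-S stops at $\mathcal T$ with probability tending to one if and only if $m\alpha\to0$ and $\beta\to0$.*

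A correction of the entry level for $m$ tests is thus necessary. No correction is needed for the $m2^{m-1}$ tests that the search could perform.

We turn to a stay level that does not vanish, as in the rule $\beta=\alpha+0.2$.

**THEOREM 3.** *Assume (A1)–(A4), $m\to\infty$ and $\liminf\beta>0$.*

*(i) If $m\alpha\to0$, then $\Psi\to0$.*

*(ii) If $m\alpha\to\lambda\in(0,\infty)$, then $\liminf\Psi>0$.*

*(iii) If $m\alpha\to\infty$ and $\limsup m\alpha/\log m<1/2$, then $\Psi\to0$, and the number of redundant predictors in the output tends to infinity in probability.*

*(iv) If $\liminf m\alpha/\log m>1/2$, then $\Psi\to1$.*

The intuition is as follows. In (ii), the search can reach the true model, leave it and return to it. In (iii), it never gets that far. It settles at a size where deletion and addition steps each fail with probability about $e^{-m\alpha}$. Stopping needs two consecutive failures and takes about $e^{2m\alpha}$ rounds, whereas a cycle closes after $m^{1+o(1)}$ rounds. Equating these times gives the constant $1/2$.

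**THEOREM 4.** *Assume (A1)–(A4).*

*(i) If $m\to\infty$ and $m\alpha\ge21\log m$, then with probability tending to one QCS-S loops forever, and every set that it visits omits at most $10\alpha^{-1}\log m+2$ candidates.*

*(ii) If $m\ge2$, $\alpha>0$ and $\beta$ are fixed, the stopping probability converges to a number $P_m$ with*

$$\beta^m\le P_m\le\beta^m\exp(C\log^2m),$$

*where $C$ depends only on $\alpha$ and $\beta$.*

The lower bound in (ii) is the probability of stopping at once, with nothing deleted. At the levels $(0.05,0.25)$ we get $P_m=4^{-m+O(\log^2m)}$. This holds although the expected number of stable vertices of the cube is $(1-\alpha+\beta)^m=1.2^m$.

**Remark 2.** The addition step causes the failure. With $\alpha=0$, the uniform run examines unused labels at each deletion, and reaches the empty set with probability $\prod_{k=1}^m(1-\beta^k)$. For $\beta=0.25$ this exceeds $0.68$ for every $m$. By Theorem 1, the same lower bound holds asymptotically for exact recovery by QCS-S without additions.

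## 4 An example with a fixed grid

Infinite loops do not require a fine grid. Let $m$ be even and $p=m+1$. Take standard normal variables $Z_0,Z_1$ and standard bivariate normal pairs $(W_{2i-1},W_{2i})$ with correlation $1/2$. The variables $Z_0$, $Z_1$ and the $m/2$ pairs are independent. Set

$$X_p=Z_0,\qquad X_j=(Z_0+W_j)/\sqrt2\quad(j\le m),\qquad Y=(Z_0+Z_1)/\sqrt2. \tag{4.1}$$

Every candidate has correlation at least $1/2$ with $Y$.

**THEOREM 5.** *Fix $D\ge2$ and $0<\alpha\le\beta<1$. In model (4.1), if $m\to\infty$ and $p\le n^{1/20}$, then with probability tending to one no set of candidates is stable. In particular, $\Psi\to1$.*

In this example no change of starting set or of the order of moves restores termination.

## 5 Concluding remarks

Calibrating each test correctly does not make QCS-S stop. Under (A1)–(A4), Corollary 1 gives exactly the levels for which a consistency theorem is possible, and the levels of Tang *et al.* (2022) lie outside this range.

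Our results are asymptotic and concern many redundant candidates. They do not contradict good performance in simulations with few such candidates. We have not treated dense designs with a fixed grid. Nor have we determined $\Psi$ when $1\ll m\alpha<21\log m$ and $\alpha\ll\beta\ll1$.

## Appendix

The letters $c,C$ denote positive constants, $n$ is large, and "w.h.p." means with probability tending to one. Matrix norms are Frobenius norms unless stated otherwise. Define $\xi(z)\in\mathbb R^D$ by

$$\xi_s(z)=\sqrt D\,[I\{(s-1)/D<\Phi(z)\le s/D\}-1/D].$$

Then $|\xi|^2=D-1$. For standard normal $Z$, the vector $\xi(Z)$ has mean zero and covariance $\Pi=I-\mathbf 1\mathbf 1^\top/D$. Hence $\kappa=E\{Z\xi(Z)\}$ satisfies $|\kappa|\le1$.

Let $R_{j|\mathcal C}$ be the population residual of $X_j$ on $X_{\mathcal C}$, scaled to variance one. Let $M_{j|\mathcal C}$ be the matrix with entries $D(O_{st}-n/D^2)/\sqrt n$, so that $\tau_{j|\mathcal C}=\|M_{j|\mathcal C}\|^2$.

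**LEMMA 1.** *Assume (A1), $p\le n^{1/20}$ and $2\le D\le n^{1/40}$. On an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\exp(-cn^{1/10})$, the following hold uniformly in $j\notin\mathcal C$, with $R=R_{j|\mathcal C}$.*

*(a) If $\mathcal C\supset\mathcal T$, then*

$$M_{j|\mathcal C}=n^{-1/2}\sum_{i=1}^n\{\xi(R_i)\xi(Y_i)^\top-\mu_iR_i\,\kappa\kappa^\top\}+O(D^2n^{-1/6}).$$

*(b) If $|E(RY)|\ge n^{-1/4}$, then $\tau_{j|\mathcal C}\ge c\sqrt n$.*

The second term in (a) is an estimation effect of the type studied by Chernoff and Lehmann (1954).

*Proof.* Write $P$ and $P_n$ for the population and empirical measures, and put $\epsilon=n^{-9/20}$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1) give

$$|P_nH-PH|\le\epsilon\sqrt{PH}+\epsilon^2 \tag{A.1}$$

for all sets $H$ in a class with shatter coefficient $s(\cdot)$, except with probability $8s(2n)e^{-n\epsilon^2/4}$. We use intersections of at most three halfspaces in $\mathbb R^{p+1}$, for which $\log s(2n)=O(p\log n)$.

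The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). So, except with probability $\exp(-cn^{1/10})$, the sample second moment matrix of $\Sigma^{-1/2}X$ is within $\epsilon$ of the identity in operator norm. Let $\mathcal E$ be the event that this and (A.1) both hold.

Let $V$ be a whitened version of $X_{\mathcal C}$. The sample residual is a positive multiple of $\hat R=(R-\delta^\top V)/(1+|\delta|^2)^{1/2}$, where

$$\delta=(P_nVV^\top)^{-1}P_n(VR)=P_n(VR)+O(\epsilon^2),\qquad|\delta|\le2\epsilon.$$

Under $P$, with $\delta$ held fixed, $(\hat R,Y)$ is standard bivariate normal with correlation $\hat\rho=E(RY)+O(\epsilon)$. In case (a), $R$ is independent of $Y$ and $V^\top E(VY)=\mu$. Hence $\hat\rho=-P_n(\mu R)+O(\epsilon^2)$.

Take interior grid points $x=\Phi(u)$ and $y=\Phi(v)$. Let $\hat u,\hat v$ be the order statistics of $\hat R,Y$ with ranks $\lfloor nx\rfloor,\lfloor ny\rfloor$. By (A.1), $\Phi(\hat u)=x+O(\epsilon)$ and $\Phi(\hat v)=y+O(\epsilon)$. Put

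$$\Delta(x,y)=P_n(\hat R\le\hat u,Y\le\hat v)-xy,\qquad \hat f=(I\{\hat R\le\hat u\}-x)(I\{Y\le\hat v\}-y),$$

and define $f$ like $\hat f$, using $R,u,v$. Then $\Delta=P_n\hat f+O(1/n)$.

The angle between $\hat R$ and $R$ is $O(\epsilon)$. So $\hat f-f$ is a linear combination, with bounded coefficients, of boundedly many indicators of sets in our class, each of probability $O(\epsilon)$. By (A.1), $(P_n-P)(\hat f-f)=O(\epsilon^{3/2})$. The derivative of the bivariate normal distribution function in its correlation $r$ is the density $\varphi_r$, so

$$P\hat f=\int_0^{\hat\rho}\varphi_r(\hat u,\hat v)\,dr+O(\epsilon^2). \tag{A.2}$$

The Cauchy–Schwarz inequality gives $|\varphi(\hat u)-\varphi(u)|\le|\Phi(\hat u)-\Phi(u)|^{1/2}$, and likewise for $v$. In case (a), $Pf=0$, and therefore

$$\Delta(x,y)=P_nf-P_n(\mu R)\varphi(u)\varphi(v)+O(\epsilon^{3/2}).$$

At boundary grid points, $\Delta=O(1/n)$ and the main terms vanish. The entries of $M_{j|\mathcal C}$ are $D\sqrt n$ times the double differences of $\Delta$. Since $\sqrt n\,\epsilon^{3/2}\le n^{-1/6}$, (a) follows.

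For (b), take $x=y=\lfloor D/2\rfloor/D$. Then $\hat u,\hat v$ are bounded, and (A.1)–(A.2) give $|\Delta|\ge c|\hat\rho|-O(\epsilon)\ge cn^{-1/4}$. By Cauchy–Schwarz, $\tau_{j|\mathcal C}\ge n\Delta^2$. □

**LEMMA 2** (Zaitsev, 1987; see Berthet and Mason, 2006, for this form). *Let $L$ be a sum of independent centered random vectors in $\mathbb R^d$, each of norm at most $B$. For every $\delta>0$, $L$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*

$$\Pr(|L-G|>\delta)\le Cd^2\exp\{-c\delta/(d^2B)\},$$

*where $c$ and $C$ are absolute constants.*

For a cube edge $e=\{A,A+j\}$, write $R_e,\tau_e,\pi_e$ for the quantities with subscript $j|\mathcal T\cup A$. Put $N=\lfloor D^{1/30}\rfloor$. Under (A2), $p$ and $1/\varrho$ are at most $N^{1/50}$.

**LEMMA 3.** *Assume (A1)–(A3). For every set $F$ of at most $N$ edges, $(\pi_e)_{e\in F}$ can be coupled with independent uniform variables $(U_e)_{e\in F}$ so that*

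$$\Pr\Big(\max_{e\in F}|\pi_e-U_e|>N^{-3}\Big)\le e^{-N^2}.$$

*Proof.* We first show that the correlation $r$ between the residuals of distinct edges $e=\{A,A+j\}$ and $e'=\{A',A'+j'\}$ satisfies

$$1-r^2\ge\varrho^3. \tag{A.3}$$

Every conditional variance of a predictor given other predictors is at least $\varrho$. If $A=A'$, then $1-r^2$ is a ratio of two such variances and is at least $\varrho$. Otherwise, by symmetry, take $i\in A'\setminus A$. Then $X_i$ is uncorrelated with $R_{e'}$, while $|E(R_eX_i)|\ge\varrho^{3/2}$ by (A3). Bessel's inequality gives (A.3).

Apply Lemma 2 jointly to the matrices $n^{-1/2}\sum_i\xi(R_{e,i})\xi(Y_i)^\top$, $e\in F$, with $d\le ND^2$, $B=D\sqrt{N/n}$ and $\delta=1/D$. This gives Gaussian matrices $G_e$, with failure probability at most $\exp(-n^{1/4})$. The family $(R_e)$ is independent of $Y$, so

$$\operatorname{cov}(G_e,G_{e'})=K_{ee'}\otimes\Pi,\qquad K_{ee'}=E\{\xi(R_e)\xi(R_{e'})^\top\}.$$

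Given the $R_{e,i}$, the sum $z_e=n^{-1/2}\sum_i\mu_iR_{e,i}$ is normal, with variance at most 2 on $\mathcal E$. Outside an event of probability $e^{-cN^3}$, we therefore have $|z_e|\le N^2$, $|\kappa^\top G_e\kappa|\le N^2$ and $\|G_e\|\le2D$ for all $e\in F$. Lemma 1(a) then gives

$$\tau_e=\|G_e\|^2+O(N^4). \tag{A.4}$$

Let $v_1,\dots,v_{D-1}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $w_{b,e}=\{|G_ev_b|^2-(D-1)\}/\sqrt{2(D-1)}$. The vectors $w_b=(w_{b,e})_{e\in F}$ are i.i.d., and

$$\frac{\|G_e\|^2-(D-1)^2}{\sqrt2(D-1)}=(D-1)^{-1/2}\sum_bw_{b,e}. \tag{A.5}$$

Their coordinates have mean zero, variance one and covariances $\|K_{ee'}\|^2/(D-1)$. Now $\|K_{ee'}\|^2$ is the chi-square divergence of the binned pair $(R_e,R_{e'})$ from independence. Binning cannot increase it, so for $e\ne e'$ it is at most $r^2/(1-r^2)\le N$. The covariance matrix of $w_b$ is thus within $O(N^{-28})$ of the identity in operator norm.

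Each $w_{b,e}$ is a standardized chi-square variable, with tails at most $2e^{-cx}$. Truncate it at $N^3$ and recenter. This changes the covariances by at most $e^{-cN^3}$, and changes (A.5) by at most $e^{-cN^3}$ outside an event of probability $e^{-cN^3}$. Apply Lemma 2 again, with $d\le N$, $B=2N^{7/2}/\sqrt{D-1}$ and $\delta=N^{-4}$, and whiten the resulting Gaussian vector. Except with probability $e^{-cN^3}$, the quantities (A.5) are within $O(N^{-4})$ of independent standard normal variables $Z_e$.

Set $U_e=1-\Phi(Z_e)$. The claim follows from (A.4) and the Berry–Esseen bound $O(1/D)$ for $\chi^2_{(D-1)^2}$. □

We now study the uniform run. Let $A_s$ be the set at which step $s$ is taken. A deletion step *examines* the edges below $A_s$, and an addition step examines those above it.

A step is *idle* if it changes nothing. If the previous step was not idle, the edge it crossed is the *arrival edge*. Since $\alpha\le\beta$, that edge cannot be crossed back. The other examined edges, and their variables, are *eligible*.

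A step is *new* if no earlier step had the same type and the same set. From the first step that is not new, the run is periodic. The run stops exactly when two consecutive steps are idle, and the first two such steps are both new.

**LEMMA 4.** *Given the preceding path, a new step with $d$ eligible variables has the following properties.*

*(a) A deletion is idle with probability between $(\beta-\alpha)^d$ and $\beta^d$. It removes any given eligible variable with probability at least $(1-\beta)/d$.*

*(b) An addition is idle with probability at most $(1-\alpha)^d$. It adds any given eligible variable with probability at least $\max\{\alpha,\beta(1-e^{-m\alpha})\}/m$.*

*Proof.* At each step, reveal only the outcome and the label of the edge crossed, if any. Each other examined label receives a one-sided bound. The unrevealed labels therefore remain independent and uniform on intervals.

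An eligible edge of a new deletion step has been examined at most once before, by the addition step at its lower end. That step did not cross it, since it would then be the present arrival edge. So its label is uniform on $(c_e,1)$ for some $0\le c_e\le\alpha$. This gives the bounds on idleness. A given edge is crossed with probability at least

$$\int_\beta^1\Big(\frac{x-\beta}{1-\beta}\Big)^{d-1}dx=\frac{1-\beta}d.$$

Similarly, the eligible labels of a new addition step are uniform on $(0,c_e)$ with $\beta\le c_e\le1$. This gives the bound on idleness. A given edge is crossed with probability at least $\int_0^\alpha(1-x/\beta)^{m-1}dx=\beta\{1-(1-\alpha/\beta)^m\}/m$, which implies (b). □

**LEMMA 5.** *If $\alpha>0$, then, given any initial path, the expected number of further new steps of either type is at most*

$$\Lambda=4\Big\{\frac{m^2}{\alpha(1-\beta)}\Big\}^3.$$

*Proof.* Consider a new addition step at $B$ with $1\le|B|\le m-2$. Choose an eligible $c$, some $b\in B$ and some $a\notin B+c$. The moves

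$$\text{add }c,\quad\text{delete }b,\quad\text{add }a,\quad\text{delete }c,\quad\text{add }b,\quad\text{delete }a \tag{A.6}$$

return to $B$, and none reverses the preceding move. By Lemma 4, with probability at least $h=4/\Lambda$ the run either makes these moves or repeats a step sooner. Hence the expected number of such new addition steps is at most $3/h$. There are at most $m+2$ other new addition steps. The types alternate and $m+3\le1/h$, so the bound follows. □

A *collision* is a step with an eligible edge that was examined before. Given the past, any other step sees independent uniform labels on its eligible edges. Until its first collision, the uniform run can therefore be coupled with the *resampled run*, which draws independent eligible labels at every step and ends after two consecutive idle steps.

Put $q=(1-\alpha)^m$. In the resampled run, an addition is idle with probability at least $q$, and adds a given variable with probability at most $\alpha$. A deletion is idle with probability $\beta^d$, and otherwise chooses uniformly among its $d$ eligible variables.

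The *descent* is the part of the run up to the first idle deletion, or until a round starts at a singleton. *Stage $k$* consists of its rounds that start at size $k$. An idle addition ends a stage.

**LEMMA 6.** *Let $m\to\infty$ and $q\ge m^{-1/2+\eta}$ for a fixed $\eta>0$. Put $t=\lceil q^{-1}\log^2m\rceil$. W.h.p., each stage of the resampled run has at most $t$ rounds and its descent has no collision.*

*Proof.* The first claim follows from $m(1-q)^t\to0$.

Stage $k$ examines only edges between sizes $k-1$ and $k$, and follows a non-backtracking path along them. If the first collision is step $s$ of this stage, then $A_s$ is adjacent to an earlier set $A'\ne A_{s-1}$ of the stage. (A return to an earlier set would make the preceding step a collision.)

The path $A_{s-2},A_{s-1},A_s,A'$ is non-backtracking and alternates in direction, so it changes three distinct variables. Thus steps $s-2$ and $s-1$, one addition and one deletion, both act on the three-element set $A_{s-2}\triangle A'$. For a given earlier set, this has conditional probability at most $9\alpha/(k-1)$. Since $\alpha\le(\log m)/m$, summing over pairs of steps and over $k$ gives $O(t^2\alpha\log m)=O(m^{-2\eta}\log^6m)$. □

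**Proof of Theorem 1.** If $j\in\mathcal T\subset\mathcal C$, then $|E(R_{j|\mathcal C-j}Y)|\ge\varrho^{3/2}\ge n^{-1/4}$. By Lemma 1(b), $\tau_{j|\mathcal C-j}\ge c\sqrt n$ on $\mathcal E$. Chernoff's bound gives $S^{-1}(\beta)\le2D^2+4\log n$. So on $\mathcal E$ no true predictor is ever deleted, and QCS-S is the run on the cube with labels $\pi_e$.

A run is determined by its path up to the first repeated step. Call this path *short* if it has at most $N/m$ steps. A short path examines at most $N$ edges, and there are at most $(m+1)^N$ short paths.

The uniform run has a short path w.h.p. If $\alpha>N^{-1/10}$, this follows from Lemma 5, since $\Lambda=O(m^6N^{3/10})=o(N/m)$. If $\alpha\le N^{-1/10}$, note that there is no collision up to the first successful addition. A successful addition therefore occurs with probability at most $m^2\alpha\to0$. Without one, the path has at most $2m+2$ steps.

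For a short path $\omega$, let $O_\omega$ be the set of label vectors on its examined edges that produce $\omega$, and whose entries are more than $2N^{-3}$ away from each other and from $\alpha$ and $\beta$. Listed in the order of their first examination, the uniform labels are i.i.d. The first $N$ of them violate this separation with probability $O(1/N)$. Hence $\sum_\omega\Pr(U\in O_\omega)\to1$.

Changing each entry of a vector in $O_\omega$ by at most $N^{-3}$ leaves its path unchanged. Applying Lemma 3 separately to each $\omega$ gives

$$\Pr(\text{the labels }\pi\text{ produce }\omega)\ge\Pr(U\in O_\omega)-e^{-N^2}.$$

We sum these lower bounds over paths, as in the coefficient H technique of Patarin (2009). The total variation distance is at most

$$1-\sum_\omega\Pr(U\in O_\omega)+(m+1)^Ne^{-N^2}+\Pr(\mathcal E^c)\to0.\qquad\square$$

By Theorem 1, it suffices to prove Theorems 2–4 and Corollary 1 for the uniform run. We begin with Theorem 4, which the others use.

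**Proof of Theorem 4.** Consider a round that starts at size $m-\ell$. By Lemma 4, its deletion, if new, is idle with probability at most $\beta^{m-\ell-1}$. After a successful deletion, its addition, if new, is idle with probability at most $(1-\alpha)^\ell$. The starting size falls only through such an idle addition.

(i) Put $L=\lceil10\alpha^{-1}\log m\rceil\le m/2$, and note that $\Lambda=O(m^9)$. By Lemma 5, the probability that a round ever starts below size $m-L$ is at most $\Lambda(1-\alpha)^L\to0$. The probability of an idle deletion at a size of at least $m/2$ is at most $\Lambda\beta_0^{m/2-1}\to0$. Outside these events the run never stops, and all its sets have size at least $m-L-1$.

(ii) The full set is stable with probability $\beta^m$. For the upper bound, let the first idle deletion occur at size $m-\ell$. Applying Lemma 5 at each successive starting size gives

$$P_m\le\sum_{\ell=0}^m\Big\{\prod_{i<\ell}\Lambda(1-\alpha)^i\Big\}\Lambda\beta^{m-\ell-1}\le\beta^m\sum_{\ell=0}^m(\Lambda/\beta)^{\ell+1}e^{-\alpha\ell(\ell-1)/2}.$$

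Since $\log(\Lambda/\beta)=O(\log m)$, each summand in the last sum is at most $\exp(C\log^2m)$. □

**Proof of Theorem 2.** First let $\lambda<\infty$, so that $q\to e^{-\lambda}$ and Lemma 6 applies. In the resampled run, stage $k\ge2$ contains an idle deletion with conditional probability at most

$$\min\{\beta^{k-1}/q,\ 1-(1-\beta)q\}. \tag{A.7}$$

The first bound uses the expected length of the stage, and the second uses its first round. As $\beta\to0$, w.h.p. the descent reaches a round starting at a singleton $\{a\}$, with no collision.

Call a variable *unused* if it has not belonged to any set since stage 2 began. With probability $1-O(t^2\alpha)$, each of the next $t+2$ addition steps is idle or adds an unused variable. On this event, steps 1–4 below involve no collision.

1. W.h.p. $a$ is deleted.
2. The addition at $\emptyset$ is idle with probability tending to $e^{-\lambda}$, and the run then stops at $\emptyset$. Otherwise some $b$ is added.
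3. The deletion at $\{b\}$ has no eligible variable and is idle. The next addition is idle with probability tending to $e^{-\lambda}$, and the run then stops at $\{b\}$.
4. Otherwise the run follows $\{b,c_1\},\{c_1\},\{c_1,c_2\},\dots$. W.h.p. it meets no idle deletion, and within $t$ rounds it has an idle addition at some $\{c_i\}$.

In the last case, the deletion at $\{c_i\}$ is a new step of the uniform run with one eligible variable. By Lemma 4, it succeeds with probability at least $1-\beta$. The addition at $\emptyset$ is then repeated, so the run loops forever. This proves all three limits.

Now let $\lambda=\infty$ and $\beta=O(\alpha)$. By Theorem 4(i) and passage to subsequences, we may assume $m\alpha\le21\log m$. The expected number of stable sets of size at most 11 is at most $\sum_{k\le11}(m\beta)^k(1-\alpha)^{m-11}\to0$. An idle deletion at a larger set occurs with probability at most $\Lambda\beta^{11}=O(m^{-2}\log^{11}m)$. Hence $\Psi\to1$. □

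**Proof of Corollary 1.** Sufficiency is the case $\lambda=0$ of Theorem 2. For necessity, $\emptyset$ is stable with probability $(1-\alpha)^m$, so we need $m\alpha\to0$. Moreover, the first deletion step at a singleton follows an idle addition and examines a previously unexamined edge. It stops the run at that singleton with probability $\beta$, so we need $\beta\to0$. □

**Proof of Theorem 3.** (i) Fix $K\ge2$. By Lemma 6 and (A.7), the run reaches stage $K$ without collision with probability at least $1-2\sum_{k>K}\beta_0^{k-1}-o(1)$. With probability at least $1-Km\alpha$, no variable is added afterwards, and the run stops. Let $K\to\infty$.

(ii) By (A.7), the probability that the descent has no idle deletion is bounded away from zero. So is the conditional probability of each event leading to the loop in the proof of Theorem 2, where for step 4 we use (A.7) with $k=2$. The exceptional events in that proof that concern collisions and stage lengths still have probability $o(1)$.

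For (iii) and (iv), choose an integer $k_1\asymp\log m$ with $\beta_0^{k_1-1}\le m^{-10}$. The *late phase* begins with the first round that starts at size $k_1$. Write $I_-$ and $I_+$ for the numbers of idle deletions and idle additions. Over complete rounds, the size changes by $I_--I_+$.

(iii) Here $q\to0$, and $q\ge m^{-1/2+\eta}$ for some $\eta\in(0,1/2)$. We show that w.h.p. the resampled run ends before any collision.

*Length and size of the run.* Each idle deletion ends the run, at once or at the next step, with probability at least $q$. So $EI_-\le1/q$. Since $I_+\le m+I_-$, the expected number of rounds is at most $1+(m+1/q)/q=O(m^{3/2})$. Thus the run ends, and w.h.p. it has no idle deletion at a size of at least $k_1$.

On that event, Lemma 6 covers all steps before the late phase, and late steps examine none of their edges. The expected number of late rounds is at most $1+(k_1+1/q)/q=o(m^{1-\eta})$. Each late addition is idle with probability at most $(1-\alpha)^{m-k_1}\le2q$.

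Fix a large $k_0$, and consider the run until a round starts below $k_0$. Every block of consecutive rounds starting at size $k_0$ follows an idle addition, so its first step ends the run with probability $\beta^{k_0}$. The expected number of blocks is therefore at most $\beta^{-k_0}$. Any idle deletion ends a block, so its expected length is also at most $\beta^{-k_0}$. Hence a round starts below $k_0$ with probability at most $2q\beta^{-2k_0}\to0$. This also gives the claim about the size of the output.

We now cut the run if it has an idle deletion at a size of at least $k_1$, starts a round below $k_0$, or exceeds $m^{1-\eta}$ late rounds. W.h.p. no cut occurs.

*Distant collisions.* Put $w=\lceil\log^3m\rceil$. W.h.p. the late phase has the following three properties.

- (E1) No deleted variable is added again within $2w$ steps. The failure probability is $O(m^{1-\eta}w\alpha)$.
- (E2) No variable stays for $2w$ steps. The failure probability is $O(mk_1)\{1-(1-\beta_0)/k_1\}^{w-1}$.
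- (E3) For $s'\le s-2w$, at most two of the $w$ addition steps preceding step $s$ add a member of $A_{s'}$. The failure probability is $O(m^2)(wk_1\alpha)^3$.

By (E2) and (E3), sets at least $2w$ steps apart share at most two variables. Two steps that examine the same edge share at least $k_0-1$ variables. So there is no collision at such distances.

*Nearby collisions.* Suppose that steps $s'<s<s'+2w$ both examine $e=\{K,K+j\}$, and that $e$ is eligible at step $s$. Each of them is an addition at $K$ or a deletion at $K+j$. By (E1), no member of $K$ is deleted in steps $s',\dots,s-1$.

We claim that some step $s_0\in[s',s)$ is an idle deletion at a set $K+c$, where either $c=j$ or $c$ has just been added. This is clear if step $s'$ is an idle deletion. If it is a successful deletion, it is followed by an addition at $K$ with arrival edge $e$, which is not step $s$. So it remains to consider an addition at $K$ before step $s$. It cannot be idle, because the next deletion would also be idle and would end the run. Thus it adds some $c$. The next deletion can examine $e$ only as its arrival edge, so it is not step $s$. Its eligible variables all lie in $K$, so it is idle. This proves the claim.

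Call a variable *old* if it was eligible at step $s_0$ and has not been deleted since. Step $s_0+1$ adds a variable, since the run continues. Strictly between $s_0$ and $s$, three things must happen.

- At most one old variable is deleted, since $K$ is retained.
- Some variable that is not old is deleted, since $A_s\subset K+j$.
- Some addition is idle. Otherwise all later additions up to step $s$ would be at sizes at least $|K|+1$, and all later deletions at sizes at least $|K|+2$.

At the $i$th deletion step after $s_0$ there are at least $k_0-2$ old variables, provided that at most one has been deleted, and at most $i+1$ others. The step therefore fails to remove an old variable with probability at most

$$\sigma_i=1-(1-\beta_0^{k_0-2})\frac{k_0-2}{k_0+i-1},$$

which increases with $i$. Sum over the number $r$ of deletion steps between $s_0$ and $s$, the position of an idle addition, and the position of the possible deletion of an old variable. After a given idle deletion, the three requirements hold with probability at most $2q\delta(k_0)$, where

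$$\delta(k_0)=2\sigma_1+\sum_{r\ge2}r(r+1)\sigma_2\cdots\sigma_r.$$

For large fixed $k_0$ we have $\sigma_i\le1-4/(k_0+i-1)$, so the products are $O(r^{-4})$ and the series converges. Each $\sigma_i$ decreases to zero as $k_0\to\infty$, so $\delta(k_0)\to0$ by dominated convergence. Since $EI_-\le1/q$, a collision occurs with probability at most $2\delta(k_0)+o(1)$. Letting $k_0\to\infty$ proves (iii).

(iv) By Theorem 4(i), we may assume $m\alpha\le21\log m$. We work with the new steps of the uniform run. An idle deletion at a size of at least $k_1$ has probability at most $\Lambda m^{-10}\to0$, and we cut the run if one occurs. Otherwise the run can stop only in the late phase. There each addition is idle with probability at most

$$\bar q=(1-\alpha)^{m-k_1}\le m^{-1/2-\eta}$$

for some $\eta>0$.

Use the cycle (A.6) from a nonempty late set $B$, now allowing any successful outcomes in its first three moves. By Lemma 4, it is completed, or a step is repeated sooner, with probability at least $c/(mk_1^2)$. As in Lemma 5, the expected number of new late additions is $O(mk_1^2)$.

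Now let $I_-$ and $I_+$ count only new late steps before the cut. No late round starts above $k_1$, so $I_-\le I_+$. Hence $EI_-=O(\bar qmk_1^2)$.

Stopping through an idle deletion followed by an idle addition has probability at most $\bar q\,EI_-$. For the opposite order, consider a late round starting at size $k$. A successful deletion, an idle addition and an idle deletion then occur with conditional probability at most $\bar q\beta^{k-1}$. Rounds with $k=k_1$ contribute $o(1)$ in total. For $k<k_1$, the round's own deletion is idle with probability at least $(\beta-\alpha)^k\ge\beta^k/2$. These rounds therefore contribute at most $2\beta^{-1}\bar q\,EI_-$.

The stopping probability is thus $O(\bar q^{\,2}mk_1^2)+o(1)\to0$. □

**Proof of Theorem 5.** For every $\mathcal C\not\ni p$ we have $\operatorname{var}(X_p\mid X_{\mathcal C})\ge1/(1+2m)$. By Lemma 1(b), w.h.p. $\pi_{p|\mathcal C}<\alpha$ for all such $\mathcal C$. So every stable set contains $p$.

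Let $p\in\mathcal C$, and let $j'$ be the partner of $j\notin\mathcal C$. Then $R_{j|\mathcal C}$ equals $W_j$ if $j'\notin\mathcal C$, and is proportional to $W_j-W_{j'}/2$ otherwise. Each pair thus has four residuals $R^{(1)},\dots,R^{(4)}$, no two of them proportional. By Lemma 1(a), uniformly in $\mathcal C$, the matrix $M_{j|\mathcal C}$ is within $o(1)$ of the normalized sum of the appropriate

$$\psi_l=\xi(R^{(l)})\xi(Y)^\top-\mu R^{(l)}\kappa\kappa^\top .$$

Given $(Z_0,Y)$, these matrices are centered, and are independent across pairs. For any fixed number of pairs, the normalized sums therefore converge to i.i.d. Gaussian elements of $\mathcal M^4$. Here $\mathcal M$ is the space of $D\times D$ matrices with zero row and column sums.

This limit is nondegenerate. Suppose that $\sum_l\langle B_l,\psi_l\rangle=0$ almost surely, with $B_l\in\mathcal M$. For almost every $(Z_0,Y)$, the bounded function $\sum_l\xi(R^{(l)})^\top B_l\xi(Y)$ is then linear in the pair, and so it vanishes. Its four summands can jump only across lines in four different directions, so each is constant. Thus the coordinates of $B_l\xi(Y)$ are equal. They sum to zero, and the values of $\xi(Y)$ span $\mathbf 1^\perp$, so $B_l=0$.

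Consequently, for some $q_0>0$, the limiting statistics of the pair $(1,2)$ satisfy with probability $q_0$ the four strict inequalities

$$\pi_{1|\{p\}}<\alpha,\qquad\pi_{2|\{p,1\}}<\alpha,\qquad\pi_{1|\{p,2\}}>\beta,\qquad\pi_{2|\{p\}}>\beta .$$

These call for a move when $\mathcal C\cap\{1,2\}$ equals $\emptyset$, $\{1\}$, $\{1,2\}$ and $\{2\}$, respectively. Because the approximation is uniform in $\mathcal C$, any one pair with this pattern excludes all stable sets. Using the first $K$ pairs, the upper limit of the probability that a stable set exists is at most $(1-q_0)^K$. Let $K\to\infty$. □
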